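# LOCAL LIKELIHOOD DENSITY ESTIMATION IN ANY DIMENSION AND WITH ANY NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Eguchi–Copas local likelihood estimators of a $d$-variate density at a point, for a smooth $p$-parameter model, a nonnegative compactly supported kernel and a bandwidth $h\to0$ with $nh^d\to\infty$. Estimators of truncation type are excluded. Under rank and nondegeneracy conditions we obtain, for every $d$ and $p$, a stochastic expansion, the asymptotic variance and the leading bias in closed form. The expansion holds when $nh^{d+2k}\to\infty$, where $k$ is the least integer for which the polynomials of degree at most $k$ have dimension at least $p$. This bandwidth condition is necessary for a consistent root to exist. The variance contains a curvature term that is absent in one dimension. For smaller bandwidths we find the limit law of the global maximizer, assuming tightness, a sign condition on the correction term and a further rank condition. This law need not be normal: it is not normal for the multivariate normal model with the Hjort–Jones likelihood, a symmetric uniform kernel and $h$ proportional to $n^{-1/(d+4)}$. For Lipschitz kernels the limit laws extend to random bandwidths asymptotic to deterministic ones.

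## 1. Introduction

A local likelihood estimator fits a parametric family to the observations near a point $x$ and reports the fitted density at $x$. With a wide window it resembles parametric maximum likelihood, and with a narrow one it resembles kernel smoothing. Versions were proposed by Copas (1995), Hjort and Jones (1996) and Loader (1996). Eguchi and Copas (1998) placed them in one class and examined that class for large bandwidths.

The closest work to ours is Park, Kim and Jones (2002), referred to below as PKJ. For univariate data they give a small bandwidth expansion, a variance formula and a recursion for the bias, which they work through for $p\le4$. In $d$ dimensions their variance and bias formulas concern $p=d+1$. They leave random bandwidths as an open problem. Hjort and Jones (1996) had found the bias for $p\le4$ and conjectured that its pattern continues, and Otneim, Karlsen and Tjøstheim (2013) also study how the bias depends on $p$. For particular multivariate models more is known. Strähl, Ziegel and Dümbgen (2020) analyse log-quadratic fitting in any dimension. Tjøstheim and Hufthammer (2013) study the parameters of the bivariate normal model and identify their rate $(nh^6)^{-1/2}$.

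In this paper both $d$ and $p$ are arbitrary. The new difficulty is that $p$ parameters usually suffice to match some, but not all, of the derivatives of $f$ of a given order. The model then leaves a curved surface of possible Taylor coefficients, and the estimator projects the data onto it. The curvature enters the first-order variance. When the noise is comparable with the size of the surface, the projection cannot be linearized at all, and this can happen at the very bandwidth that balances bias and variance. Limit laws defined by projection go back to Chernoff (1954); see also Geyer (1994). The effect of curvature on a misspecified fit is described by Efron (1978).

Section 2 introduces the estimators and notation. Section 3 gives the expansion, the variance, the bias and the limit law for smaller bandwidths, each with its conditions. Section 4 treats random bandwidths and the normal model, and lists what is not covered. Proofs are in the Appendix.

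## 2. Estimating equations and Taylor jets

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Let $f_\theta=f(\cdot,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be the model and $u=\partial\log f_\theta/\partial\theta$ its score. Fix $x$, and put
$$K_h(t)=K\{(t-x)/h\},\qquad z_\theta=E_\theta K_h(X_1),\qquad \hat z=n^{-1}\sum_iK_h(X_i).$$
A bandwidth matrix of fixed shape can be absorbed into $K$. The estimating function considered by PKJ is
$$\Psi_n(\theta)=n^{-1}\sum_iK_h(X_i)u(X_i,\theta)-n^{-1}\sum_i\xi\{K_h(X_i),z_\theta\}\,E_\theta\{K_h(X_1)u(X_1,\theta)\},$$
where $\xi(y,z)=1-\gamma(z)+\gamma(z)y/z$. It is the gradient of
$$L_n(\theta)=n^{-1}\sum_iK_h(X_i)\log f(X_i,\theta)-z_\theta-\int_{z_*}^{z_\theta}\gamma(z)(\hat z/z-1)\,dz,$$
where $z_*>0$ is arbitrary. The Hjort–Jones and Loader version has $\gamma\equiv0$, and the Copas version has $\gamma(z)=-z/(1-z)$.

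The following are assumed throughout.

- The kernel $K$ is nonnegative, bounded and compactly supported, with $\int K=1$.
- The density $f$ is positive and continuous at $x$.
- The function $f(t,\theta)$ is positive and infinitely differentiable for $t$ near $x$ and $\theta$ in an open set containing $\Theta$.
- The function $\gamma$ is continuous wherever it is evaluated and twice continuously differentiable near $0$, and $\gamma_0=\gamma(0)\ne1$.
- The bandwidth satisfies $h\to0$ and $nh^d\to\infty$.

Write $\langle g,g'\rangle=\int Kgg'$, with norm $\|\cdot\|$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$, let $q_j=\binom{j+d}{d}$ be its dimension, and let $\Pi_j$ be the orthogonal projection onto it. Define $e_j\in\mathcal P_j$ by $\langle e_j,P\rangle=P(0)$ for all $P\in\mathcal P_j$. Thus $Ke_j$ is the equivalent kernel of local polynomial fitting of degree $j$ [Ruppert and Wand (1994)]. For $j=-1$ all these objects are zero.

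Let $[g]_j$ denote the homogeneous term of degree $j$ in the Taylor expansion of $y\mapsto g(x+y)$. The *$j$-jet* of $g$ is $[g]_0+\dots+[g]_j$. Put
$$\mathcal M_j=\{\theta\in\Theta:\ f_\theta-f\text{ has zero }j\text{-jet}\},\qquad \mathcal M_{-1}=\Theta,$$
$$\Gamma_j(\theta)=(I-\Pi_{j-1})[f_\theta-f]_j,\qquad D_j(\theta)=\tfrac12\|\Gamma_j(\theta)\|^2 .$$
On $\mathcal M_{j-1}$, the polynomial $\Gamma_j$ is the leading part of the misfit that lower-order terms cannot absorb.

## 3. Theoretical properties

### 3.1. Stochastic expansion

Define $k\ge0$ by $q_{k-1}<p\le q_k$. Conditions (S) require that $f$ be $C^k$ near $x$ and that some interior point $\theta_0$ of $\Theta$ satisfy the following.

**(S1)** The $(k-1)$-jets of the $p$ components of $u(\cdot,\theta_0)$ span $\mathcal P_{k-1}$, and their $k$-jets are linearly independent.

**(S2)** The point $\theta_0$ lies in $\mathcal M_{k-1}$ and is a critical point of $D_k$ on $\mathcal M_{k-1}$, with nonsingular Hessian.

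By (S1), $\mathcal M_{k-1}$ is a manifold of dimension $p-q_{k-1}$ near $\theta_0$. In local coordinates $s$ on it, the polynomials $\varphi_i=\partial\Gamma_k/\partial s_i$ at $\theta_0$ are linearly independent. The Hessian in (S2) has entries
$$H_{il}=\langle\varphi_i,\varphi_l\rangle+\Big\langle\Gamma_k,\frac{\partial^2\Gamma_k}{\partial s_i\partial s_l}\Big\rangle .\tag{3.1}$$

Call the model *saturated* if $p=q_k$. In that case the $\varphi_i$ span $(I-\Pi_{k-1})\mathcal P_k$, so (S2) says only that $\theta_0\in\mathcal M_k$. Every univariate model is saturated, with $k=p-1$, and (S1) is then the linear independence condition of PKJ. Put $\sigma=1$ for saturated models and $\sigma=0$ otherwise.

**THEOREM 1.** *Under* (S) *there is a neighborhood $\mathcal N$ of $\theta_0$ with the following properties.*

(i) *For small $h$, the function $E\Psi_n$ has exactly one root $\theta_h$ in $\mathcal N$, and $\theta_h\to\theta_0$.*

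(ii) *Let $nh^{d+2k}\to\infty$. With probability tending to one, $\Psi_n$ has exactly one root $\hat\theta$ in $\mathcal N$. It converges in probability to $\theta_0$, and*
$$f(x,\hat\theta)=f(x,\theta_h)+(nh^d)^{-1/2}R_n+O_p\{h^{\sigma-k}(nh^d)^{-1}\},\tag{3.2}$$
*where $R_n=-(nh^d)^{1/2}\dot f(x,\theta_h)^t\{E\dot\Psi_n(\theta_h)\}^{-1}\Psi_n(\theta_h)$ and dots denote derivatives in $\theta$.*

(iii) *Let $nh^{d+2k}$ be bounded. For every sequence $\delta_n\to0$, the probability that $\Psi_n$ has a root within $\delta_n$ of $\theta_0$ tends to zero.*

A sequence of roots converging to $\theta_0$ therefore exists if and only if $nh^{d+2k}\to\infty$. In that range the remainder in (3.2) is $o_p\{(nh^d)^{-1/2}\}$.

Theorem 1 of PKJ asks only that $nh\to\infty$ and has remainder $O_p\{(nh)^{-1}\}$. However, it assumes that $u(x,\theta)\{f(x)-f(x,\theta)\}=0$ has a unique solution. This is impossible when $p\ge2$ and $u(x,\theta_0)\ne0$, because the solutions then include a hypersurface. Once that assumption is removed, part (iii) shows that $nh^{2p-1}\to\infty$ is needed for a consistent root. Our remainder is no larger than theirs for $p\le2$. An example in the Appendix shows that for $p=4$ it is attained, so theirs does not hold in general.

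### 3.2. Asymptotic variance

Let $\varphi$ be the vector with entries $\varphi_i$, and define
$$g_*(y)=e_{k-1}(y)+\varphi(0)^tH^{-1}\varphi(y).\tag{3.3}$$

**THEOREM 2.** *Under* (S), *$ER_n=0$, the variance of $R_n$ tends to $V=f(x)\int K^2g_*^2$, and $R_n\to N(0,V)$ in distribution.*

The variance does not depend on $\gamma$. For saturated models $\Gamma_k(\theta_0)=0$, so $H$ is a Gram matrix and $g_*=e_k$. This recovers the variance formulas of PKJ. If $K$ is even and $k$ is odd, the $\varphi_i$ are odd functions and $g_*=e_{k-1}$. In the remaining cases the second term of (3.1) can matter. The equivalent kernel $Kg_*$ may then depend on the $k$th derivatives of the true density, as Section 4.2 shows.

### 3.3. Asymptotic bias

Define $r$ by $q_r\le p<q_{r+1}$, so that $r=k$ for saturated models and $r=k-1$ otherwise. Put $\nu=f-f(\cdot,\theta_0)$. Choose $v\in\mathbb R^p$ so that the $r$-jet of $v^tu(\cdot,\theta_0)$ is the homogeneous part of degree $r$ of $e_r$. Set
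$$\ell=[v^tu(\cdot,\theta_0)]_{r+1}\quad\text{if }r\ge1,\qquad \ell=(1-\gamma_0)^{-1}[v^tu(\cdot,\theta_0)]_1\quad\text{if }r=0 .$$

**THEOREM 3.** *Assume* (S). *If $f$ is $C^{r+1}$ near $x$, then*
$$f(x,\theta_h)-f(x)=h^{r+1}\langle e_r,[\nu]_{r+1}\rangle+o(h^{r+1}).\tag{3.4}$$
*If $K$ is an even function, $r$ is even and $f$ is $C^{r+2}$ near $x$, then*
$$f(x,\theta_h)-f(x)=h^{r+2}\big\{\langle e_r,[\nu]_{r+2}\rangle+\langle(I-\Pi_r)\ell,[\nu]_{r+1}\rangle\big\}+o(h^{r+2}),\tag{3.5}$$
*for any choice of $v$.*

For $d=1$, let $\pi_j$ be the monic orthogonal polynomials for the weight $K$. Let $\mathcal W(t)=\det(u,u',\dots,u^{(p-1)})(t,\theta_0)$ be the Wronskian of the scores.

**COROLLARY 1.** *Let $d=1$, let $K$ be even, and assume* (S). *If $p$ is even and $f$ is $C^p$ near $x$, then*
$$f(x,\theta_h)-f(x)=-\pi_p(0)\frac{\nu^{(p)}(x)}{p!}h^p+o(h^p).$$
*If $p$ is odd and $f$ is $C^{p+1}$ near $x$, then*
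$$f(x,\theta_h)-f(x)=-\pi_{p+1}(0)\Big\{\frac{\nu^{(p+1)}(x)}{(p+1)!}+\frac{\mathcal W'(x)}{p\,\mathcal W(x)}\,\frac{\nu^{(p)}(x)}{p!}\Big\}h^{p+1}+o(h^{p+1}),$$
*except that $\mathcal W'/\mathcal W$ is divided by $1-\gamma_0$ when $p=1$.*

For $p\le4$ these are the known formulas. For general $p$ they establish, with explicit constants, the pattern conjectured for local likelihood by Hjort and Jones [(1996), Section 4.1].

### 3.4. Smaller bandwidths

Below the threshold of Theorem 1 there is no consistent root to expand about. We therefore turn to a measurable $\tilde\theta$ that, with probability tending to one, maximizes $L_n$ over $\Theta$. Fix $j\ge1$. Conditions (M) require that $f$ be $C^j$ near $x$, that $\gamma_0<1$, and the following.

**(M1)** The points of $\mathcal M_{j-1}$ that are interior to $\Theta$, and at which the $(j-1)$-jets of the scores span $\mathcal P_{j-1}$, form a nonempty dense subset of $\mathcal M_{j-1}$.

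**(M2)** For every $\delta>0$, some compact subset of $\Theta$ contains $\tilde\theta$ with probability at least $1-\delta$ for large $n$.

Condition (M2) is automatic for compact $\Theta$. No rank condition is imposed on the $j$-jets.

Let $G$ be the centered Gaussian element of $\mathcal P_j$ with
$$\operatorname{cov}(\langle G,P\rangle,\langle G,P'\rangle)=f(x)\int K^2PP' .$$
For $c\ge0$, let $N_c$ be the point nearest to $(I-\Pi_{j-1})G$ in the closure of $c\,\Gamma_j(\mathcal M_{j-1})$. This point is almost surely unique.

**THEOREM 4.** *Assume* (M) *and $nh^{d+2j-2}\to\infty$.*

(i) *If $nh^{d+2j}\to c^2<\infty$, then*
$$(nh^d)^{1/2}\{f(x,\tilde\theta)-f(x)\}\to\langle e_{j-1},G\rangle+N_c(0)\quad\text{in distribution}.\tag{3.6}$$

(ii) *If $nh^{d+2j}\to\infty$ and $D_j$ has a unique minimizer $\theta_0$ on $\mathcal M_{j-1}$, then $\tilde\theta\to\theta_0$ in probability. If also $j=k$ and* (S) *holds at $\theta_0$, then $\tilde\theta=\hat\theta$ with probability tending to one.*

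Every bandwidth sequence has a subsequence that lies either in the range of Theorem 1(ii) or in the range of Theorem 4(i) for some $j\le k$.

When $c=0$, the limit (3.6) is that of local polynomial fitting of degree $j-1$, however many parameters the model has. For example, take $d=1$, $p=3$ and $K$ even, with $nh^3\to\infty$ and $nh^5\to0$. Under (M) with $j=2$, the limiting variance is $f(x)\int K^2$, rather than that of the fourth-order kernel $Ke_2$.

## 4. Extensions and discussion

### 4.1. Random bandwidths

The first-order part of the problem left open by PKJ has the following answer.

**PROPOSITION 1.** *Let $K$ be Lipschitz. Compute the estimators with a data-dependent bandwidth $\hat h$ such that $\hat h/h\to1$ in probability, where $h$ is deterministic. Under the conditions of Theorem* 1(ii), *its assertions of existence, uniqueness and consistency remain true, and*
$$(nh^d)^{1/2}\{f(x,\hat\theta)-f(x,\theta_{\hat h})\}\to N(0,V)\quad\text{in distribution}.$$
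*Theorem* 4 *also remains true, with its bandwidth conditions imposed on $h$.*

No rate is required of $\hat h/h-1$, and $\hat h$ may be computed from the same sample.

### 4.2. The normal model

For an unsaturated model, (3.4) reads $h^k\,\Gamma_k(\theta_0)(0)+o(h^k)$. If this coefficient is nonzero, squared bias and variance balance when $nh^{d+2k}$ is of constant order. That is exactly the threshold of Theorem 1. The usual bandwidth calculation thus leads to a bandwidth at which Theorem 4 has to replace the linear theory.

The standard example is the family of all nonsingular normal densities with $d\ge2$. Here $p=q_2-1$ and $k=2$.

**PROPOSITION 2.** *Take this family and $\gamma\equiv0$, and let $f$ be $C^2$ near $x$.*

(i) *Condition* (S1) *holds at every parameter value. If $nh^{d+4}$ is bounded away from zero, then* (M) *holds with $j=2$. The set $\Gamma_2(\mathcal M_1)$ is a closed hypersurface in $(I-\Pi_1)\mathcal P_2$ whose principal curvatures are all positive.*

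*In* (ii) *and* (iii), *let $K$ be the indicator of a compact set of unit volume that is symmetric about the origin.*

(ii) *Suppose* (S2) *holds. Let $\lambda_i$ be the principal curvatures at $\Gamma_2(\theta_0)$, and let the $\varphi_i$ be orthonormal principal directions. Write $\Gamma_2(\theta_0)=-\rho\,\mathbf n$, where $\mathbf n$ is the inward unit normal. Then*
$$V=f(x)\Big\{1+\sum_i\frac{\varphi_i(0)^2}{(1-\rho\lambda_i)^2}\Big\}.\tag{4.1}$$
*The vector $\varphi(0)$ vanishes at no more than one point of the surface.*

(iii) *If $nh^{d+4}\to c^2\in(0,\infty)$, the limit* (3.6) *is not normal.*

Changing the Hessian of $f$ at $x$, with $f(x)$ and $\nabla f(x)$ held fixed, translates the surface. Hence $\rho$ can be varied while $\theta_0$, the $\varphi_i$ and the $\lambda_i$ stay fixed. By (4.1), no formula of the form $f(x)$ times a kernel constant can describe the variance.

### 4.3. Choice of ξ and scope

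The function $\gamma$ enters none of the limit laws above. It enters the leading bias only through $\gamma_0$, and only when $r=0$, that is, when $p\le d$. The first-order agreement between the Copas and Hjort–Jones versions found by PKJ therefore persists for all $d$ and $p$ under our conditions.

Our results are pointwise in $x$. They do not cover $\gamma_0=1$, kernels taking negative values, or bandwidth matrices whose shape degenerates. We assume more smoothness of the model than PKJ do, although the proofs use only finitely many derivatives. Finally, (M2) is a real restriction. With an unrestricted log-quadratic model, the parameter estimate can diverge while the density estimate still has a linear expansion [Strähl, Ziegel and Dümbgen (2020)].

## APPENDIX

Put $\varepsilon=(nh^d)^{-1/2}$ and $Y_i=(X_i-x)/h$. Functions of $t$, such as $f$, $f_\theta$, $u$ and $\Delta_\theta=f_\theta-f$, are evaluated at $x+hy$ when regarded as functions of $y$. Let $\mathbb B$ be a closed ball containing the support of $K$ in its interior, and let $\mathcal X=C^{d+1}(\mathbb B)$. Define a linear functional on $\mathcal X$, with operator norm $\|Z\|_*$, by
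$$Z(g)=Z_h(g)=(nh^d)^{-1}\sum_iK(Y_i)g(Y_i)-\langle g,f\rangle .$$
Rearranging $\Psi_n$ gives
$$h^{-d}\Psi_n(\theta)=Z(Tu)-\langle\Delta_\theta,Tu\rangle,\qquad Tg=g-\gamma(z_\theta)\frac{\langle g,f_\theta\rangle}{\langle1,f_\theta\rangle}.\tag{A.1}$$
As $h\to0$, the operator $T$ tends to $T_0g=g-\gamma_0\langle g,1\rangle$. Since $\gamma_0\neq1$, $T_0$ is a bijection of any function space that contains the constants.

**LEMMA 1.** *We have $\|Z\|_*=O_p(\varepsilon)$. The variables $Z(g)/\varepsilon$ are jointly asymptotically normal, with mean zero and covariances tending to $f(x)\int K^2gg'$. Under the conditions on $K$ and $\hat h$ in Proposition* 1, *$\|Z_{\hat h}-Z_h\|_*=o_p(\varepsilon)$.*

PROOF. The covariances follow from a change of variables. The summands of $Z(g)/\varepsilon$ are $O(\varepsilon)$, so Lindeberg's theorem gives normality.

Multiply $g$ by a fixed smooth cutoff that equals one on the support of $K$ and is supported inside $\mathbb B$. Expand the product in the Fourier basis $\chi_m$, $m\in\mathbb Z^d$, of a cube containing $\mathbb B$. The Parseval and Cauchy–Schwarz inequalities give
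$$\|Z\|_*^2\le C\sum_m(1+|m|^2)^{-d-1}|Z(\chi_m)|^2 .$$
Since $E|Z(\chi_m)|^2\le C\varepsilon^2$, the first claim follows.

For the last claim, $Z_{\tau h}(\chi_m)$ is the centered version of $(nh^d)^{-1}\sum_i\psi_\tau(Y_i)$, where $\psi_\tau=\tau^{-d}(K\chi_m)(\cdot/\tau)$. For $\tau\in[1/2,2]$ these functions vanish outside a fixed ball and are Lipschitz in $\tau$ with constant $C(1+|m|)$. Thus, for $\delta\le1/2$,
$$E\sup_{|\tau-1|\le\delta}|(Z_{\tau h}-Z_h)(\chi_m)|^2\le2\delta\int_{1-\delta}^{1+\delta}E|\partial_\tau Z_{\tau h}(\chi_m)|^2d\tau\le C\delta^2(1+|m|^2)\varepsilon^2 .$$
The Fourier bound applies also to $Z_{\tau h}-Z_h$, and $\sum_m(1+|m|^2)^{-d}<\infty$. Hence $E\sup_{|\tau-1|\le\delta}\|Z_{\tau h}-Z_h\|_*^2\le C\delta^2\varepsilon^2$, which suffices. □

**PROOF OF THEOREM 1.** *Coordinates.* By (S1) we may use smooth coordinates $\theta=(a,s)$ centered at $\theta_0$, where $a=(a_\alpha)_{|\alpha|<k}$ are the coefficients of the $(k-1)$-jet $a(y)$ of $\Delta_\theta$. In the saturated case, let $s$ be the coefficients of $[\Delta_\theta]_k$. Take $\mathcal N=\{|a|\le\delta,\ |s|\le\delta\}$ so small that $s=0$ is the only critical point of $D_k(0,s)$ there.

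With $Q_\theta=[\Delta_\theta]_k$, Taylor's formula gives
$$\Delta_\theta(x+hy)=a(hy)+h^k\{Q_\theta(y)+hU(y,\theta,h)+\omega_h(y)\}.\tag{A.2}$$
Here $U$ is smooth, while $\omega_h$ does not depend on $\theta$ and tends uniformly to zero.

Multiply the score for $a_\alpha$ by $f(x,\theta)h^{-|\alpha|}$, and the score for $s_i$ by $f(x,\theta)h^{-k}$. By (A.2), the resulting vector $w$ is smooth in $(y,\theta,h)$ up to $h=0$, where it equals $w_0=(y^\alpha,\ \partial Q_\theta/\partial s_i)$. Put $W=Tw$. Then $W\to T_0w_0$ in $\mathcal X$, uniformly on $\mathcal N$, together with two $\theta$-derivatives. By (A.1), the estimating equation is equivalent to
$$\langle\Delta_\theta,W\rangle=Z(W).\tag{A.3}$$
The population equation is the case $Z=0$.

*Localization.* If $k\ge1$, the matrix $(\langle y^{\alpha'},T_0y^\alpha\rangle)_{|\alpha|,|\alpha'|<k}$ is nonsingular. For small $h$, the first $q_{k-1}$ equations of (A.3) therefore show that every root in $\mathcal N$ satisfies
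$$\|a(h\,\cdot)\|\le C(h^k+\|Z\|_*).\tag{A.4}$$
Put $a(hy)=h^kb(y)$, $\eta=(b,s)$ and $\zeta=h^{-k}Z$. When $\|\zeta\|_*\le1$, all roots in $\mathcal N$ lie in a fixed compact set $\mathcal C=\{\|b\|\le C',\ |s|\le\delta\}$. Conversely, $\mathcal C$ maps into $\mathcal N$ for small $h$. For $k=0$ there is no $b$, and this step is not needed.

*The rescaled equation.* With $S_h=h^{-k}\Delta_\theta$, equation (A.3) becomes
$$\Phi_h(\eta,\zeta):=\langle S_h,W\rangle-\zeta(W)=0 .$$
As $(h,\zeta)\to0$, the function $\Phi_h(\cdot,\zeta)$ converges in $C^2(\mathcal C)$ to
$$\Phi_0=\langle S_0,T_0\partial_\eta S_0\rangle,\qquad S_0=b+Q_{(0,s)} .$$

Let $\iota$ be the coordinate vector that selects the constant coefficient, which belongs to $b$ if $k\ge1$ and is $s$ if $k=0$. Then $S_h(0)=\iota^t\eta$ and $\iota^t\partial_\eta S_0\equiv1$. Hence
$$T_0\partial_\eta S_0=A\,\partial_\eta S_0,\qquad A=I-\gamma_0\langle\partial_\eta S_0,1\rangle\iota^t,\qquad \det A=1-\gamma_0\ne0 .$$
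It follows that $\Phi_0=A\nabla\mathcal E$, where
$$\mathcal E=\tfrac12\|S_0\|^2=\tfrac12\|b+\Pi_{k-1}Q_{(0,s)}\|^2+D_k(0,s).\tag{A.5}$$

So $\Phi_0$ has exactly one zero in $\mathcal C$, namely $\eta_0=(-\Pi_{k-1}Q_{\theta_0},0)$, which is interior for large $C'$. Its Jacobian there is $A\nabla^2\mathcal E$, which is nonsingular by (S2). By the inverse function theorem and uniform $C^1$ convergence, $\Phi_h(\cdot,\zeta)$ has exactly one zero in $\mathcal C$ when $h$ and $\|\zeta\|_*$ are small. This zero tends to $\eta_0$ as $(h,\zeta)\to0$.

Taking $\zeta=0$ proves (i). In (ii) we have $\|\zeta\|_*=O_p\{(nh^{d+2k})^{-1/2}\}=o_p(1)$, which gives existence, uniqueness and consistency.

*Expansion.* The second derivatives of $\Phi_h$ in $(\eta,\zeta)$ are bounded. In the saturated case they are $O(h)$, for the following reasons. There $S_h=b+s+hU+\omega_h$. Also, $w$ and $\langle w,f_\theta\rangle/\langle1,f_\theta\rangle$ differ from quantities free of $\theta$ by $h$ times smooth functions, and the $\theta$-derivatives of $\gamma(z_\theta)$ are $O(h^d)$. Thus the second derivatives of $S_h$, and the first two derivatives of $W$, are $O(h)$.

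Let $J_h$ and $W_h$ be $\partial_\eta\Phi_h(\cdot,0)$ and $W$ at the population root $\eta_h$. Since $J_h^{-1}$ is bounded, Taylor's formula gives first $\hat\eta-\eta_h=O(\|\zeta\|_*)$ and then
$$\hat\eta-\eta_h=J_h^{-1}\zeta(W_h)+O(h^\sigma\|\zeta\|_*^2).\tag{A.6}$$
Multiplying by $h^k\iota^t$ yields
$$f(x,\hat\theta)-f(x,\theta_h)=Z(g_h)+O(h^{\sigma-k}\|Z\|_*^2),\qquad g_h=\iota^tJ_h^{-1}W_h.\tag{A.7}$$
The linear term at a population root is unchanged by reparametrization, and by multiplying the equations by a nonsingular deterministic matrix function. Hence $Z(g_h)=\varepsilon R_n$, and (3.2) follows from Lemma 1.

*Necessity.* In (iii) we have $h^k=O(\varepsilon)$. At $\theta_0$ the components of $T_0w_0$ span $\mathcal P_{k-1}+\operatorname{span}(\varphi_i)$. So a fixed linear combination of the components of $W$ equals $\varphi_1+o(1)$ in $\mathcal X$, uniformly over $|\theta-\theta_0|\le\delta_n$.

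Now $\varphi_1$ is orthogonal to $\mathcal P_{k-1}$, and $\langle Q_{\theta_0},\varphi_1\rangle=\partial D_k/\partial s_1=0$. By (A.2)–(A.4), the existence of a root within $\delta_n$ of $\theta_0$ forces
$$|Z(\varphi_1)|\le o(1)(h^k+\|Z\|_*).$$
The right side is $o_p(\varepsilon)$, while $Z(\varphi_1)/\varepsilon$ has a nondegenerate normal limit. The probability of this event therefore tends to zero. □

**PROOF OF THEOREM 2.** In the limit of (A.7) the factor $A$ cancels. Thus, in $\mathcal X$,
$$g_h(y)\to\partial_\eta S_0(0)^t\{\nabla^2\mathcal E\}^{-1}\partial_\eta S_0(y),$$
with all derivatives taken at $\eta_0$. Because $\eta_0$ is a critical point, this expression does not depend on the coordinates.

Replace $b$ by $b'=b+\Pi_{k-1}Q_{(0,s)}$. Then $S_0=b'+\Gamma_k(0,s)$. By (A.5), the Hessian of $\mathcal E$ is block diagonal, and its blocks are the Gram matrix of a basis of $\mathcal P_{k-1}$ and $H$. These blocks give the two terms of (3.3). Since $R_n=Z(g_h)/\varepsilon$, Lemma 1 completes the proof. □

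**PROOF OF THEOREM 3.** By (A.1), $\Delta_{\theta_h}$ is orthogonal to the space $\mathcal V_h$ spanned by the components of $Tu(\cdot,\theta_h)$. We construct a member of $\mathcal V_h$ that reproduces polynomials at zero.

For $\theta$ near $\theta_0$, (S1) lets us assign to each $P\in\mathcal P_r$ a linear combination $u_\theta[P]$ of the scores with $r$-jet $P$. This can be done linearly in $P$ and smoothly in $\theta$. Let $P^{\rm top}$ be the part of $P$ of degree $r$, and put $B_\theta P=[u_\theta[P^{\rm top}]]_{r+1}$. At $\theta=\theta_h$,
$$g_P(y):=u_\theta[P(\cdot/h)](x+hy)=P(y)+hB_\theta P(y)+O(h^2).$$

Suppose $r\ge1$. Then $g_1=1+O(h^2)$, so $Tg_1=1-\gamma(z_\theta)+O(h^2)$. The function $Tg_P$ differs from $g_P$ by a bounded constant. Adding a multiple of $Tg_1$ removes that constant and gives an element $P+hB_\theta P+O(h^2)$ of $\mathcal V_h$, linear in $P$.

Suppose $r=0$. Then $\mathcal V_h$ contains
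$$\frac{Tg_1}{1-\gamma(z_\theta)}=1+h\,\frac{B_\theta1-\gamma_0\langle B_\theta1,1\rangle}{1-\gamma_0}+O(h^2).$$

In both cases, the map sending $P$ to the projection on $\mathcal P_r$ of this element is the identity plus $O(h)$. Hence there is a $g\in\mathcal V_h$ with $\Pi_rg=e_r$. Since $\theta_h\to\theta_0$, it satisfies
$$g=e_r+h(I-\Pi_r)\ell+o(h),$$
where $\ell$ corresponds to the choice $v^tu=u_{\theta_0}[e_r^{\rm top}]$.

Now $\langle g,\Delta_{\theta_h}\rangle=0$, and $\langle g,P\rangle=P(0)$ for $P\in\mathcal P_r$. Taylor expansion of $\Delta_{\theta_h}$ therefore gives, when $f$ is $C^m$ with $m>r$,
$$f(x,\theta_h)-f(x)=\sum_{l=r+1}^{m}h^l\langle g,[f-f_{\theta_h}]_l\rangle+o(h^m).$$
The case $m=r+1$ is (3.4). If $K$ and $r$ are even, then $e_r$ is an even function and is orthogonal to the odd polynomial $[f-f_{\theta_h}]_{r+1}$. The case $m=r+2$ then gives (3.5).

Finally, $v$ is unique in the saturated case. Otherwise, two choices differ by a tangent vector to $\mathcal M_{k-1}$. This changes $(I-\Pi_r)\ell$ by a combination of the $\varphi_i$, and these are orthogonal to $[\nu]_k$ by (S2). □

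**PROOF OF COROLLARY 1.** Here $r=p-1$. We have $\langle e_{j-1},y^j\rangle=(\Pi_{j-1}y^j)(0)=-\pi_j(0)$, which settles even $p$.

For odd $p$, $e_r=e_p$, so $\langle e_r,y^{p+1}\rangle=-\pi_{p+1}(0)$. The coefficient of $y^r$ in $e_r$ is $\pi_r(0)/\|\pi_r\|^2$. Express $u^{(p)}(x)$ in terms of $u(x),\dots,u^{(p-1)}(x)$. By Cramer's rule, the last coefficient is $\mathcal W'/\mathcal W$. Hence the score combination with $r$-jet $y^r$ has next Taylor term $y^p\,\mathcal W'/(p\mathcal W)$.

It remains to use $\langle(I-\Pi_r)y^p,y^p\rangle=\|\pi_p\|^2$ and the three-term recurrence, which gives $\pi_{p+1}(0)=-\pi_r(0)\|\pi_p\|^2/\|\pi_r\|^2$. □

**SHARPNESS OF THE REMAINDER IN (3.2).** Let $d=1$, $x=0$, $\gamma\equiv0$ and $nh^7\to\infty$, with $K$ even. Near zero, let $f\equiv1$ and
$$f_\theta(t)=1+\sum_{l=0}^3\vartheta_lt^l+\vartheta_3^2t^4,\qquad\theta=(\vartheta_0,\dots,\vartheta_3).$$
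Then $\theta_h=0$ and $g_h=e_3$. By (A.6), the polynomial $P=\sum_l\hat\vartheta_lh^ly^l$ is $O_p(\varepsilon)$, and $h^3\hat\vartheta_3/\varepsilon$ has a nondegenerate normal limit. Put $\omega=\varepsilon h^{-2}$, which tends to zero.

The score combinations at $\hat\theta$ are $(P'+2h\hat\vartheta_3P'_3y^4)/f_{\hat\theta}$, where $P'\in\mathcal P_3$ has cubic coefficient $P'_3$. Also $f_{\hat\theta}=1+O_p(\varepsilon)$ in $\mathcal X$. The combination $g$ with $\Pi_3g=e_3$ has $P'=e_3+O_p(\varepsilon+\omega)$. Since $e_3$ has no cubic term, it follows that $g=e_3+O_p(\varepsilon+\omega^2)$.

The equation $\langle P+h^4\hat\vartheta_3^2y^4,g\rangle=Z(g)$ now gives
$$f(0,\hat\theta)-1-Z(e_3)=\pi_4(0)h^4\hat\vartheta_3^2+o_p(\varepsilon^2h^{-2}).$$
As $\pi_4(0)\ne0$, the remainder has exact order $(nh^3)^{-1}$.

**PROOF OF THEOREM 4.** The distance to a closed set is Lipschitz, and so is differentiable almost everywhere. At a point of differentiability the nearest point is unique; see also Erdős (1945). The element $(I-\Pi_{j-1})G$ has a density on $(I-\Pi_{j-1})\mathcal P_j$. Hence $N_c$ is almost surely unique.

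Put $\delta=\varepsilon$ in (i) and $\delta=h^j$ in (ii). In both cases $\varepsilon+h^j=O(\delta)$ and $\delta=o(h^{j-1})$. By (M2), it suffices to have estimates that are uniform on compact subsets of $\Theta$.

*Decomposition.* Let $f^\flat$ be the Taylor polynomial of degree $j$ of $f$ at $x$, and let $P_\theta=\sum_{l\le j}h^l[\Delta_\theta]_l$. Then $\Delta_\theta=P_\theta+o(h^j)$ uniformly, and $f_\theta-f^\flat=P_\theta+O(h^{j+1})$ in $\mathcal X$.

Put $m=\langle1,f\rangle$ and $m_\theta=\langle1,f_\theta\rangle$. Up to a term free of $\theta$, we have $h^{-d}L_n=\mathcal Z-\mathcal K$, where
$$\mathcal K(\theta)=\mathcal I(\theta)-\int_m^{m_\theta}\gamma(h^dz)\frac{z-m}{z}\,dz,\qquad \mathcal I(\theta)=\int K\Big\{f\log\frac f{f_\theta}-f+f_\theta\Big\},$$
$$\mathcal Z(\theta)=Z\Big(\log\frac{f_\theta}{f^\flat}\Big)-Z(1)\int_m^{m_\theta}\gamma(h^dz)\frac{dz}z .$$

*Rate.* Jensen's inequality gives $0\le\int_m^{m_\theta}(z-m)z^{-1}dz\le\mathcal I$. Since $\gamma_0<1$, the quantity $\mathcal K$ is bounded above and below by positive multiples of $\mathcal I$, and hence of $\|\Delta_\theta\|^2$.

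Next,
$$\log\frac{f_\theta}{f^\flat}=(f_\theta-f^\flat)\int_0^1\frac{d\tau}{f^\flat+\tau(f_\theta-f^\flat)} .$$
The integral is bounded in $\mathcal X$, and it tends to $1/f(x)$ in $\mathcal X$ when $h$ and $P_\theta$ tend to zero. In particular, $|\mathcal Z|\le C\|Z\|_*(\|P_\theta\|+\delta)$.

A fixed $\theta'\in\mathcal M_{j-1}$ has $P_{\theta'}=O(\delta)$. The inequality $L_n(\tilde\theta)\ge L_n(\theta')$ therefore gives
$$\|P_{\tilde\theta}\|^2\le C\{\delta^2+\|Z\|_*(\|P_{\tilde\theta}\|+\delta)\},$$
so $P_{\tilde\theta}=O_p(\delta)$.

*Quadratic approximation.* Define $G_n\in\mathcal P_j$ by $\langle G_n,P\rangle=Z(P)/\delta$ for $P\in\mathcal P_j$. Put $\|P\|_\gamma^2=\|P\|^2-\gamma_0\langle P,1\rangle^2$, which is positive definite because $\gamma_0<1$. Uniformly over $\|P_\theta\|\le C\delta$,
$$2f(x)\,\mathcal K=\|P_\theta\|_\gamma^2+o(\delta^2),\qquad f(x)\,\mathcal Z=Z(P_\theta)-\gamma_0Z(1)\langle P_\theta,1\rangle+o_p(\delta^2).$$
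Consequently
$$2f(x)\delta^{-2}(\mathcal Z-\mathcal K)=\|G_n\|_\gamma^2-\|P_\theta/\delta-G_n\|_\gamma^2+o_p(1).\tag{A.8}$$

*Passage to the limit in* (i). The triple $(\tilde\theta,P_{\tilde\theta}/\delta,G_n)$ is tight. Let $(\theta_*,P_*,G)$ be a subsequential weak limit. For $l<j$ we have $[\Delta_{\tilde\theta}]_l=O_p(\delta h^{-l})=o_p(1)$. Hence $\theta_*\in\mathcal M_{j-1}$ and $P_*\in\mathcal P_{j-1}+c[\Delta_{\theta_*}]_j$.

Take $b\in\mathcal P_{j-1}$ and a point $\theta'$ of the kind described in (M1). The coefficients of $\delta b(\cdot/h)$ tend to zero. By the submersion theorem there are $\theta_n'\to\theta'$ in $\Theta$ for which $\Delta_{\theta_n'}$ has this polynomial as its $(j-1)$-jet. Then $P_{\theta'_n}/\delta\to b+c[\Delta_{\theta'}]_j$.

Compare $\tilde\theta$ with $\theta'_n$ in (A.8) and pass to the limit. Almost surely,
$$\|P_*-G\|_\gamma\le\|b+c[\Delta_{\theta'}]_j-G\|_\gamma .$$
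This holds simultaneously for a countable dense set of pairs $(b,\theta')$. By continuity and (M1), it holds for all $b\in\mathcal P_{j-1}$ and $\theta'\in\mathcal M_{j-1}$.

Since $j\ge1$, we have $\|P\|_\gamma^2=\|\Pi_{j-1}P\|_\gamma^2+\|(I-\Pi_{j-1})P\|^2$. It follows that $P_*=\Pi_{j-1}G+N_c$. Finally, $f(x,\tilde\theta)-f(x)=P_{\tilde\theta}(0)$, which proves (3.6).

In (ii) the same argument applies with $c=1$ and $G=0$. It shows that $\theta_*$ minimizes $D_j$ on $\mathcal M_{j-1}$, so $\theta_*=\theta_0$. An interior maximizer is a root of $\Psi_n$, and the uniqueness in Theorem 1 gives the last assertion. □

**PROOF OF PROPOSITION 1.** The root construction and (A.7) are deterministic statements, valid for all small $h$ and $\|h^{-k}Z\|_*$. They may therefore be applied to $(\hat h,Z_{\hat h})$. Since $g_{\hat h}\to g_*$ in $\mathcal X$ in probability, Lemma 1 gives $Z_{\hat h}(g_{\hat h})=Z_h(g_*)+o_p(\varepsilon)$. This proves the first part.

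In the proof of Theorem 4, keep $\delta$ deterministic and use $\hat h$ elsewhere. The data enter only through $\|Z_{\hat h}\|_*$, $G_n$ and the ratios $\hat h^l/\delta$ for $l\le j$. By Lemma 1, these have the same orders and limits in probability or distribution as before. □

**PROOF OF PROPOSITION 2.** Let $\Lambda$ be the precision matrix and $\beta$ the gradient of $\log f_\theta$ at $x$. These are coordinates on the model, and
$$\log f_\theta(x+t)=F+\beta^tt-\tfrac12t^t\Lambda t,\qquad F=\tfrac12\log\det\Lambda-\tfrac12\beta^t\Lambda^{-1}\beta-\tfrac d2\log2\pi .$$
The derivative $\partial F/\partial\Lambda=\frac12(\Lambda^{-1}+\Lambda^{-1}\beta\beta^t\Lambda^{-1})$ is positive definite. This gives (S1).

The set $\mathcal M_1$ is defined by $\beta=\nabla\log f(x)$ and $F=\log f(x)$. It is nonempty, because $F$ runs from $-\infty$ to $\infty$ along the multiples of the identity matrix. So (M1) holds. The corresponding set of matrices is closed, because $F\to-\infty$ as $\Lambda$ approaches a singular matrix. Its second fundamental form is definite, because $F$ has negative definite Hessian in $\Lambda$. On $\mathcal M_1$,
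$$\Gamma_2=(I-\Pi_1)\big[\tfrac12f(x)\{(\beta^ty)^2-y^t\Lambda y\}-[f]_2\big].$$
This is an invertible affine function of $\Lambda$, so both properties pass to $\Gamma_2(\mathcal M_1)$.

For (M2), note that $h^{-d}L_n(\theta)=\mathcal L(\log f_\theta)$, where $\mathcal L(P)=\langle f,P\rangle+Z(P)-\langle1,e^P\rangle$ on $\mathcal P_2$. Let $P_0$ be the quadratic Taylor polynomial of $y\mapsto\log f(x+hy)$. Since $\varepsilon=O(h^2)$, the gradient of $\mathcal L$ at $P_0$ is $O_p(h^2)$. Uniform strict concavity on the unit ball about $P_0$, and concavity outside it, give
$$\mathcal L(P_0+P)-\mathcal L(P_0)\le O_p(h^2)\|P\|-C^{-1}\min(\|P\|^2,\|P\|).$$
A fixed $\theta'\in\mathcal M_1$ has $\log f_{\theta'}-P_0=O(h^2)$, so $\mathcal L(\log f_{\theta'})\ge\mathcal L(P_0)-O_p(h^4)$. Hence $\|\log f_\theta-P_0\|=O_p(h^2)$, uniformly over $\{\theta:L_n(\theta)\ge L_n(\theta')\}$.

On that set, $\beta$, $\Lambda$ and $F$ are bounded in probability. Since $F\le\frac12\log\det\Lambda$, so is $\Lambda^{-1}$. This proves that a maximizer exists with probability tending to one, and that (M2) holds.

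For (ii), in the stated coordinates (3.1) becomes $H=\operatorname{diag}(1-\rho\lambda_i)$. Also $K^2=K$, $e_1=1$ and $\varphi_i\perp1$. Thus (4.1) follows from Theorem 2. On $\mathcal M_1$,
$$\Gamma_2(\theta)(0)=\text{constant}+\tfrac12f(x)\int K(y)\,y^t\Lambda y\,dy.\tag{A.9}$$
At a stationary point of (A.9), $\partial F/\partial\Lambda$ is a positive multiple of $\int Kyy^t$. By strict concavity of $F$, such a point is the unique minimizer of (A.9) over $\{F\ge\log f(x)\}$. So there is at most one.

For (iii), $K^2=K$ makes $\langle e_1,G\rangle$ independent of $(I-\Pi_1)G$, and hence of $N_c$. The support of $N_c$ is the whole of $c\,\Gamma_2(\mathcal M_1)$. Indeed, if $(I-\Pi_1)G$ lies within $\delta$ of a point of this set, then $N_c$ lies within $2\delta$ of that point. By (A.9), $N_c(0)$ is therefore nonconstant and bounded below, so it is not normal. Cramér's (1936) theorem states that a sum of two independent variables is normal only if each is normal or constant. Hence the limit (3.6) is not normal. □
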